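# Random-Order Balancing Approximates All Breakpoints of an Affine One-Way Bipartite Network in Logarithmically Many Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simultaneous Parametric Maximum-flow (SPM) algorithm of Zhang, Ward and Feng repeatedly equalizes the λ-values at the two ends of an arc. We determine its worst-case complexity, in random order and for a prescribed accuracy σ, on bipartite networks with affine non-constant terminal capacities and all inner arcs directed toward the target side. Scale λ so that the zeros of the capacity functions and the initial λ-values lie in [0,1], and let $R$ be the sum of the absolute slopes divided by the smallest one. After $O(\sigma^{-2}\log(R/\sigma))$ passes, with high probability, the sorted λ-values are uniformly within σ of the sorted breakpoints, both weighted by slope. The algorithm then also gives an exact min-cut at every λ that is σ away from all breakpoints. The bound does not depend on degrees or inner capacities, and it is attained on paths. For deterministic sweeps the bound grows by the maximum degree, and a linear dependence on the degree is necessary. Versions are proved for nonlinear capacities with locally bounded slopes, for star balancing, and, with rates that depend on the capacities, for general networks with a parametric terminal arc at every node and for sums of submodular functions.

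**Keywords.** maximum-flow, parametric networks, balancing, coordinate descent, submodular functions, dense subgraphs

**AMS(MOS) subject classifications.** 05C21, 05C85, 68W20, 90C25

## 1. Introduction

The min-cuts of a monotone parametric network form a nested chain, which Gallo, Grigoriadis & Tarjan (1989) compute in the time of one preflow-push run. Zhang, Ward & Feng (2004) proposed a much simpler method. Their SPM algorithm attaches a λ-value to every node and balances these values one arc at a time. They proved that the values converge as a sorted sequence. On their large data sets the whole curve took less time than preflow-push needed for one parameter value, and they asked for an analysis of the complexity.

The bounds found since do not account for this speed. Tarjan, Ward, Zhang, Zhou & Mao (2006) showed that round-robin arc balancing finds an ordinary maximum flow in $O(n^2\log(nU))$ passes, for integer capacities at most $U$. Babenko et al. (2007) compared balancing with preflow-push experimentally.

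Balancing is also block coordinate descent for a sum of submodular functions. In that setting, building on Nishihara, Jegelka & Jordan (2014) and Ene & Nguyen (2015), Ene, Nguyen & Végh (2017) showed that the error halves every $O(n^2)$ random passes, or every $O(n)$ passes with acceleration. Nguyen & Ene (2024) carried the accelerated bound over to dense subgraph decomposition. The general theory of Nesterov (2012) controls a mean square error, and converting this to a uniform error loses a factor $n$ in the number of passes. Thus all of these analyses need polynomially many passes to locate every breakpoint, even to constant accuracy.

Other algorithms have better guarantees. For polynomially bounded integer data the exact chain follows from a logarithmic number of maximum-flow computations (Tarjan et al. 2006). These take almost-linear time (Chen et al. 2022), and near-linear time has been announced (arXiv:2612.21496). For load balancing and densest subgraphs there are methods, tuned to a given accuracy, that take polylogarithmically many rounds (Awerbuch, Azar & Khandekar 2008; Bahmani, Goel & Munagala 2014; Christiansen, van der Hoog & Rotenberg 2024). Our subject is the unmodified balancing algorithm, which has no step size, labels or accuracy parameter.

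### 1.1 Contributions of This Paper

The first three results concern the affine bipartite networks described in the abstract. When all slopes are equal, $R=n$.

1. **A logarithmic bound** (Theorem 2). In random order, $O(\sigma^{-2}\log(R/\sigma))$ passes locate all breakpoints to within σ, as a sorted sequence. They also give an exact min-cut at every λ that is σ away from the breakpoints, and a nearly maximum flow at every λ. For fixed σ and polynomially bounded $R$, this is $O(m\log n)$ arithmetic operations.

2. **A matching lower bound** (Theorem 3). On weighted paths the bound is attained up to a constant factor. In the worst case no order of operations avoids $\Omega(\sigma^{-2})$ passes.

3. **The effect of the order** (Theorems 2 and 3). Every round-robin order satisfies the same bound multiplied by the maximum degree. On the complete bipartite graph, a simple cyclic order needs $\Omega(n)$ passes for a constant accuracy that random order reaches in $O(\log n)$.

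4. **Extensions.** For nonlinear capacities, the rate near λ depends only on the values and slopes of the capacity functions near λ (Theorem 1). The bound extends to general networks with a parametric terminal arc at every node, and to sums of submodular functions, with σ measured against the capacity at a node (Theorem 4). For star balancing it holds with relative error (Theorem 5).

5. **Sorting is necessary** (Theorem 6). In a general network, under deterministic sweeps that may repeat arcs, one λ-value can oscillate for $n^{\Omega(1)}$ sweeps although the sorted sequence reaches any fixed accuracy in $O(\log^2n)$ sweeps.

The proof uses the simultaneity of SPM. One operation is optimal for every λ at once, so it can be compared with a step toward the optimum whose *length depends on λ*. Comparison with an optimal flow goes back to Awerbuch & Leighton (1993). Tracking a whole curve of thresholds is an idea of Lovász & Simonovits (1990). Our tent-shaped step length plays the role of the squared test function in the inequality of Cheeger (1970). Altschuler & Parrilo (2023) proved a result in a similar spirit for Osborne's matrix balancing, and Sun & Ye (2021) separated cyclic from random coordinate descent for general quadratics.

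### 1.2 Basic Concepts and Notation

We write $x(X)=\sum_{v\in X}x_v$ and $x^+=\max(x,0)$.

**Parametric Network:** There are a source $s$, a target $t$, a set $W$ of $n$ inner nodes, and $m$ inner arcs with constant capacities in $[0,\infty]$. On a finite parameter interval, $c_{s,v}(\lambda)$ is non-decreasing and $c_{v,t}(\lambda)$ is non-increasing. A missing arc has capacity zero. We assume that every *net capacity* $q_v=c_{s,v}-c_{v,t}$ is continuous and strictly increasing. We extend it to an increasing bijection of $\mathbb R$, by the same formula if it is affine.

**One-Way Bipartite Network:** Here $W=U\cup V$, and all arcs go from $s$ to $U$, from $U$ to $V$, or from $V$ to $t$.

**State and λ-Values:** A *state* assigns to every inner arc a flow between zero and its capacity. Let $y_v$ be the net outflow of $v$ on inner arcs. The λ-value of $v$ is $\lambda_v=q_v^{-1}(y_v)$. The target side of the cut that SPM reports at λ is
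$$T(\lambda)=\{v:\lambda_v>\lambda\}.$$

**Operation:** Increasing the flow on an arc $(u,v)$ raises $\lambda_u$ and lowers $\lambda_v$. An *operation* moves the flow on one arc so as to bring the two values together, until they are equal or the flow reaches a bound. It may do nothing. On one-way bipartite networks this is exactly the SPM operation.

**Orders:** In *random order* each operation is applied to an independent, uniformly chosen arc, and a *pass* is $m$ operations. A *$d$-sweep* is any sequence of operations that uses every arc at least once and involves every node at most $d$ times. Successive sweeps may differ.

**Sorted Distance:** Let the nodes have positive weights $w_v$. Put $w_{\min}=\min_v w_v$ and $R=w(W)/w_{\min}$. Two families of values, with upper level sets $T$ and $T^*$, have *sorted distance at most σ* if
$$w(T(\lambda+\sigma))\le w(T^*(\lambda))\le w(T(\lambda-\sigma))\quad\text{for all }\lambda. \tag{1.1}$$
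For equal weights this means that the $i$th largest values differ by at most σ for every $i$.

Section 2 proves the upper and lower bounds for bipartite networks. Section 3 extends them, and Section 4 lists what remains open.

## 2. The Complexity of the SPM Algorithm on Bipartite Networks

Write $y=\sum_{j=1}^m y^j$, where $y^j\in\mathbb R^W$ is the contribution of arc $j$. It ranges over a convex set $B_j$ on which $y^j(W)$ is constant. We call the arcs *parts*, because Section 3 applies the same lemmas to other sets $B_j$.

### 2.1 The gap at each parameter value

Part $j$ is *balanced* if $y^j(T(\lambda))\le x(T(\lambda))$ for all $x\in B_j$ and all λ. An arc $(u,v)$ is balanced when $\lambda_u=\lambda_v$, when $\lambda_u<\lambda_v$ and it is saturated, or when $\lambda_u>\lambda_v$ and it is empty.

**Property A:** An operation on part $j$ changes only $y^j$ and leaves that part balanced. There is a state in which all parts are balanced.

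For the second statement, minimize the coercive function $\sum_v\int_0^{y_v}q_v^{-1}$ over the polyhedron of attainable $y$. Any operation that moves flow lowers this function, so a minimizer is balanced. Fix a balanced state and mark its quantities with a star. Define
$$D(y,\lambda)=\sum_v\bigl(y_v-q_v(\lambda)\bigr)^+,\qquad H(\lambda)=D(y,\lambda)-D(y^*,\lambda). \tag{2.1}$$

To interpret these, fix λ in the parameter interval and put $C=\sum_v c_{v,t}(\lambda)$. Saturate all terminal arcs, decompose the resulting pseudoflow into paths and cycles, and keep only the $s$–$t$ paths. The deficits at inner nodes total $D(y,\lambda)$, so this *truncated flow* has value at least $C-D(y,\lambda)$.

The cut with target side $X\cup\{t\}$ has capacity $C+q(X)+c(W\setminus X,X)$, where the last term is the capacity of the inner arcs entering $X$. For $X=T^*(\lambda)$ that term equals $-y^*(X)$, so the cut has capacity $C-D(y^*,\lambda)$. Hence $T^*(\lambda)$ gives a min-cut, and the $\lambda_v^*$ are the *breakpoints* of the chain. The truncated flow of the current state is within $H(\lambda)$ of the maximum.

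**Lemma 1:** Consider two states with totals $y,\tilde y$ and level sets $T,\tilde T$. Suppose that every part in which they differ is balanced in the first state. Then for all λ,
$$D(\tilde y,\lambda)-D(y,\lambda)\ge\sum_{v\in T(\lambda)\triangle\tilde T(\lambda)}|\tilde y_v-q_v(\lambda)|.$$

**Proof:** We have $D(\tilde y,\lambda)=(\tilde y-q)(T)+\sum_{v\in T\triangle\tilde T}|\tilde y_v-q_v|$ and $D(y,\lambda)=(y-q)(T)$. Balance gives $\tilde y(T)\ge y(T)$. •

So an operation on part $j$ minimizes $H(\lambda)$ over $B_j$ for every λ simultaneously, and $H(\lambda)$ never increases. Call the nodes of $M(\lambda)=T(\lambda)\triangle T^*(\lambda)$ *misplaced at* λ. Lemma 1 also gives
$$H(\lambda)\ge\sum_{v\in M(\lambda)}|y_v-q_v(\lambda)|\ge0. \tag{2.2}$$

### 2.2 Windows and comparison states

A *window* is given by a center θ and a radius $\varepsilon>0$. Put
$$I=[\theta-\varepsilon,\theta+\varepsilon],\qquad J=[\theta-2\varepsilon,\theta+2\varepsilon],\qquad \tau(\lambda)=(\varepsilon-|\lambda-\theta|)^+ .$$

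**Assumption S:** There are weights $w_v>0$ and a constant $\kappa\ge1$ such that every difference quotient of $q_v$ on $J$ lies in $[w_v,\kappa w_v]$.

We assume this throughout. For affine capacities, $w_v$ is the slope of $q_v$ and $\kappa=1$.

A node is *near* if $|\lambda_v^*-\theta|<2\varepsilon$, and *far* otherwise. Let μ be the total weight of the near nodes. The potential of the window is
$$\Phi=\int_I H(\lambda)\,d\lambda .$$

**Property B** (with constant $K\ge\varepsilon$): For every state reached there is a *comparison state*, marked with a prime, satisfying two conditions.

(i) The values $\lambda'_v$ and $\lambda_v^*$ agree after clipping to $J$, and $y'(T^*(\lambda))=y^*(T^*(\lambda))$ for $\lambda\in I$.

(ii) With $g^j=y'^j-y^j$, every node satisfies
$$\Bigl(\sum_j (g^j_v)^2\Bigr)^{1/2}\le Kw_v+\operatorname{dist}\bigl(y_v,q_v(I)\bigr).$$

**Lemma 2:** A one-way bipartite network has Property B for every
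$$K\ge 2\max_v\max_{\lambda\in J}|q_v(\lambda)|/w_v ,$$
whatever its degrees and inner capacities.

**Proof:** Assumption S gives $K\ge4\varepsilon$. In the balanced state, an arc $(u,v)$ with positive flow has $\lambda_u^*\le\lambda_v^*$.

For each $u\in U$ with $\lambda_u^*\ge\theta+2\varepsilon$, scale its outgoing flows down to the total $q_u(\theta+2\varepsilon)^+$. Both ends of every affected arc have breakpoints at least $\theta+2\varepsilon$. The value of $u$ stays at least $\theta+2\varepsilon$, and the values of the heads rise.

Symmetrically, for each $v\in V$ with $\lambda_v^*\le\theta-2\varepsilon$, scale its incoming flows down to the total $(-q_v(\theta-2\varepsilon))^+$. All affected nodes have values at most $\theta-2\varepsilon$ before and after. This proves (i).

Every node now has $|y'_v|\le Kw_v/2$. Also $|y_v|\le Kw_v/2+\operatorname{dist}(y_v,q_v(I))$. All arcs at a node contribute with the same sign, so $\sum_j|g_v^j|\le|y_v|+|y'_v|$. This proves (ii). •

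Given a comparison state, put
$$G(\lambda)=(y-y')(T(\lambda)),\qquad \Psi=\int_I\tau(\lambda)G(\lambda)\,d\lambda .$$
Let $\nu(\lambda)$ be the weight of the far nodes misplaced at λ. For $\lambda\in I$, condition (i) gives $T'(\lambda)=T^*(\lambda)$ and $D(y',\lambda)=D(y^*,\lambda)$. Therefore
$$G(\lambda)=H(\lambda)+\sum_{v\in M(\lambda)}|y'_v-q_v(\lambda)|\ \ge\ H(\lambda)+\varepsilon\,\nu(\lambda). \tag{2.3}$$

**Lemma 3:** The following inequalities hold:
$$\Phi\le\frac{2\kappa}{\varepsilon}\Psi+\kappa\varepsilon^2\mu, \tag{2.4}$$
$$\sum_v w_v\,\tau(\lambda_v)^2\le\frac{2}{\varepsilon}\Psi+\varepsilon^2\mu. \tag{2.5}$$

**Proof:** The function $H$ is Lipschitz on $I$, and only misplaced nodes contribute to its derivative. So almost everywhere
$$|dH/d\lambda|\le\kappa\,(\nu(\lambda)+\mu). \tag{2.6}$$
Lemma A of the Appendix and $\int\tau=\varepsilon^2$ give
$$\Phi\le\frac2\varepsilon\int\tau H+\kappa\int\tau\nu+\kappa\varepsilon^2\mu .$$
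Now (2.3) gives (2.4).

A far node with $\lambda_v\in I$ is misplaced everywhere between $\lambda_v$ and one end of $I$. Since τ is 1-Lipschitz and vanishes at that end, its integral over this stretch is at least $\tau(\lambda_v)^2/2$. So the far nodes contribute at most $2\int\tau\nu\le2\Psi/\varepsilon$ to (2.5). The near nodes contribute at most $\varepsilon^2\mu$. •

### 2.3 The progress made by the operations

**Lemma 4:** Under Property B, the potential $\Phi_{\rm new}$ after one random operation satisfies
$$\mathbb E\,\Phi_{\rm new}\le\Phi-\frac{\varepsilon^2}{32\kappa K^2m}\bigl(\Phi-2\kappa\varepsilon^2\mu\bigr).$$

**Proof:** Put $\beta=\varepsilon/(8K^2)$, so that $\beta\tau\le1/8$ and $\beta K\le1/8$. For each $\lambda\in I$ the point $y^j+\beta\tau(\lambda)g^j$ lies in $B_j$. By Lemma 1, after an operation on part $j$ the value of $D$ at λ is at most $D(y+\beta\tau(\lambda)g^j,\lambda)$.

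For real $x$ and $h$,
$$(x+h)^+\le x^++h\,\mathbf 1[x>0]+(|h|-|x|)^+ .$$
Apply this at every node, sum over $j$ using $\sum_j g^j=y'-y$, and integrate over $I$. We obtain
$$m(\mathbb E\,\Phi_{\rm new}-\Phi)\le-\beta\Psi+\sum_{v,j}\int_I\Bigl(\beta\tau(\lambda)|g_v^j|-|y_v-q_v(\lambda)|\Bigr)^+d\lambda. \tag{2.7}$$

Case a) $\lambda_v\notin I$. Let $e=\operatorname{dist}(y_v,q_v(I))$. For $\lambda\in I$ we have $|y_v-q_v(\lambda)|\ge e+w_v\tau(\lambda)$. Also $\beta\tau|g_v^j|\le\beta\tau(Kw_v+e)\le(w_v\tau+e)/8$. So the integrand vanishes.

Case b) $\lambda_v\in I$. Then $\sum_j(g_v^j)^2\le K^2w_v^2$, and in particular $\beta|g_v^j|\le w_v/2$. Since $\tau(\lambda)\le\tau(\lambda_v)+|\lambda-\lambda_v|$, the integrand is at most
$$\bigl(\beta\tau(\lambda_v)|g_v^j|-\tfrac12w_v|\lambda-\lambda_v|\bigr)^+ .$$
Its integral is at most $2\beta^2\tau(\lambda_v)^2(g_v^j)^2/w_v$. The sum over $j$ is at most $2\beta^2K^2w_v\tau(\lambda_v)^2$.

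Now $2\beta^2K^2=\beta\varepsilon/4$. By (2.5) and then (2.4), the right side of (2.7) is at most
$$-\frac\beta2\Psi+\frac{\beta\varepsilon^3\mu}{4}\le-\frac{\beta\varepsilon}{4\kappa}\bigl(\Phi-2\kappa\varepsilon^2\mu\bigr).$$
This is the claim. •

**Lemma 5:** Suppose that $K\ge\varepsilon$ and that every state reached satisfies
$$\sum_j|y^j_v-y^{*j}_v|\le Kw_v\quad\text{for all }v. \tag{2.8}$$
If a $d$-sweep lowers the potential by Δ, then the potential after the sweep is at most $2\kappa\varepsilon^2\mu+12\kappa d(K/\varepsilon)^2\Delta$.

**Proof:** Let $o_v$ be the total variation, during the sweep, of $\lambda_v$ clipped to $I$. Apply Lemma 1 to the states after and before one operation, and integrate over $I$. If the operation changes the clipped values by $\delta_v$, it lowers Φ by at least $\frac12\sum_v w_v\delta_v^2$. By the Cauchy–Schwarz inequality,
$$\sum_v w_vo_v^2\le2d\Delta .$$

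Consider the state at the end of the sweep, with the balanced state as its comparison state. Put $\chi(x)=\int_{-\infty}^x\tau$. Then
$$\Psi=\sum_j\sum_v(y_v^j-y_v^{*j})\,\chi(\lambda_v).$$
Let $\lambda_v^{(j)}$ be the values just after the last operation on part $j$. That part was balanced then and has not changed since. Integrating the definition of balance against τ gives
$$\sum_v(y_v^j-y_v^{*j})\,\chi(\lambda_v^{(j)})\le0 .$$
Moreover $|\chi(\lambda_v)-\chi(\lambda_v^{(j)})|\le o_v\tau(\lambda_v)+o_v^2/2$. Hence, by (2.8) and $K\ge\varepsilon$,
$$\Psi\le K\sum_v w_v\Bigl(o_v\tau(\lambda_v)+\frac{o_v^2}2\Bigr)\le\frac\varepsilon4\sum_v w_v\tau(\lambda_v)^2+\frac{3K^2}{2\varepsilon}\sum_v w_vo_v^2 .$$
With (2.5) this gives $\Psi\le\varepsilon^3\mu/2+6dK^2\Delta/\varepsilon$. Substitute in (2.4). •

Call the window *settled* if
$$\Phi\le L:=\varepsilon^2\max\{4\kappa\mu,\ w_{\min}/16\}.$$
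A settled window stays settled. If $\mu>0$, then $\mu\ge w_{\min}$ and $L=4\kappa\varepsilon^2\mu$.

Let $\Phi_0$ be the initial potential. By Lemma 4, each random operation multiplies the expectation of $\Phi\cdot\mathbf 1[\Phi>L]$ by at most $1-\varepsilon^2/(64\kappa K^2m)$. Markov's inequality gives
$$\Pr[\text{not settled after }k\text{ operations}]\le\frac{16\Phi_0}{\varepsilon^2w_{\min}}\exp\Bigl(-\frac{\varepsilon^2k}{64\kappa K^2m}\Bigr). \tag{2.9}$$

By Lemma 5, each $d$-sweep multiplies $(\Phi-2\kappa\varepsilon^2\mu)^+$ by at most $1-\varepsilon^2/(13\kappa dK^2)$. So under (2.8) the window is settled once the number of sweeps is at least
$$13\kappa d\,(K/\varepsilon)^2\ln\frac{16\Phi_0}{\varepsilon^2w_{\min}}. \tag{2.10}$$

### 2.4 The rate of convergence of the SPM algorithm

**Lemma 6:** A settled window has the following properties.

(a) For $|\lambda-\theta|\le\varepsilon/2$, the nodes misplaced at λ have weight at most $33\kappa\mu$. In particular $T(\lambda)=T^*(\lambda)$ if $\mu=0$.

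(b) For $|\lambda-\theta|\le\varepsilon/2$, we have $H(\lambda)\le37\kappa^2\varepsilon\mu+\varepsilon w_{\min}/16$.

(c) $\sum_{v\text{ near}}|y_v-y_v^*|\le10\kappa\varepsilon\mu$.

(d) If the $q_v$ are affine, then
$$w(T(\theta+4\varepsilon))\le w(T^*(\theta-2\varepsilon)),\qquad w(T^*(\theta+2\varepsilon))\le w(T(\theta-4\varepsilon)).$$

**Proof:** (a) A far node $v$ misplaced at such a λ is misplaced on an interval of length $\varepsilon/2$ that starts or ends at λ. By (2.2) it contributes at least $w_v\varepsilon^2/8$ to Φ. So $\nu(\lambda)\le8L/\varepsilon^2$. This bound is $32\kappa\mu$ if $\mu>0$. If $\mu=0$ it is less than $w_{\min}$, so $\nu(\lambda)=0$.

(b) At some point of $[\theta-\varepsilon/2,\theta+\varepsilon/2]$ we have $H\le L/\varepsilon$. By (2.6) and the bound on ν, the slope of $H$ on this interval is at most $33\kappa^2\mu$ in absolute value.

(c) Assume $\mu>0$. Choose $\lambda\in I$ with $H(\lambda)\le2\kappa\varepsilon\mu$, and evaluate $q$, $T^*$ and $H$ there. Let $X=T^*(\theta-2\varepsilon)$ and $Y=\{v:\lambda_v^*\ge\theta+2\varepsilon\}$, so that the near nodes form $X\setminus Y$. Both are upper level sets of the balanced state, so $y(X)\ge y^*(X)$ and $y(Y)\ge y^*(Y)$. Hence
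$$\sum_{v\in X}(q_v-y_v)^+\le D(y,\lambda)-(y^*-q)(X)=H+(q-y^*)(X\setminus T^*),$$
$$\sum_{v\notin Y}(y_v-q_v)^+\le D(y,\lambda)-(y^*-q)(Y)=H+(y^*-q)(T^*\setminus Y).$$
Adding gives $\sum_{\rm near}|y_v-q_v|\le2H+\sum_{\rm near}|y_v^*-q_v|$. The last sum is at most $3\kappa\varepsilon\mu$, and the triangle inequality gives (c).

(d) If $\mu=0$, then $T(\theta)=T^*(\theta)$ and both claims follow by monotonicity. Let $\mu>0$. In the affine case
$$-dH/d\lambda=w(T(\lambda))-w(T^*(\lambda))$$
almost everywhere. Suppose the first claim fails. Then on $[\theta-2\varepsilon,\theta+4\varepsilon]$ this expression exceeds $w(T^*(\theta-2\varepsilon))-w(T^*(\lambda))$. So it is positive there, and it exceeds μ on $[\theta+2\varepsilon,\theta+4\varepsilon]$. Since $H(\theta+4\varepsilon)\ge0$, we get $H>2\varepsilon\mu$ throughout $I$. Thus $\Phi>4\varepsilon^2\mu=L$, a contradiction.

If the second claim fails, then in the same way $dH/d\lambda$ is positive on $[\theta-4\varepsilon,\theta+2\varepsilon]$ and exceeds μ on $[\theta-4\varepsilon,\theta-2\varepsilon]$. This gives the same contradiction. •

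The weight μ cancels in the proof of (d). This is why a bound on an integral locates every breakpoint, however the breakpoints are clustered.

**Theorem 1 (Local Convergence):** Let a one-way bipartite network satisfy Assumption S on one window. Let $K$ be as in Lemma 2, and let Γ be the maximum of $H$ on $I$ in the initial state. After at least
$$64\kappa\,(K/\varepsilon)^2\,m\,\ln\frac{32\Gamma}{p\,\varepsilon w_{\min}}$$
random operations, with probability at least $1-p$, statements (a)–(c) of Lemma 6 hold and continue to hold. No bound on slopes is needed outside $J$.

**Proof:** Use Lemma 2 and (2.9), with $\Phi_0\le2\varepsilon\Gamma$. •

**Theorem 2 (Complexity):** Consider a one-way bipartite network with arbitrary inner capacities and $q_v(\lambda)=w_v(\lambda-z_v)$. Suppose that all $z_v$ and all initial λ-values lie in $[0,1]$. Let $0<\sigma,p\le1/2$. After
$$O\Bigl(\frac{m}{\sigma^2}\log\frac{R}{\sigma p}\Bigr)$$
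random operations, with probability at least $1-p$, the following statements hold and continue to hold.

(i) The λ-values and the breakpoints have sorted distance at most σ.

(ii) $T(\lambda)=T^*(\lambda)$ for every λ at distance at least σ from all breakpoints.

(iii) $H(\lambda)\le\sigma\bigl(w_{\min}+w(\{v:|\lambda_v^*-\lambda|<\sigma\})\bigr)$ for every λ.

They also hold after $O(d\sigma^{-2}\log(R/\sigma))$ arbitrary $d$-sweeps.

The hypothesis on $[0,1]$ only fixes the scale of λ. For example, it holds for capacities $w_u\lambda$ and $w_v(1-\lambda)$ with zero initial flow.

**Proof:** Put $\varepsilon=\sigma/40$ and consider all windows with $\theta\in\varepsilon\mathbb Z$. Suppose they are all settled. Lemma 6(d) and monotonicity give (1.1) with $7\varepsilon$ in place of σ, which proves (i). Lemma 6(a) and (b), applied at the center nearest to λ, give (ii) and (iii).

It remains to bound the settling time. An operation keeps both new values between the old ones, so all λ-values stay in $[0,1]$. For $\lambda\ge1$ we have $D(y,\lambda)=0$. For $\lambda\le0$ we have $D(y,\lambda)=(y^*-q)(W)\le D(y^*,\lambda)$. Since $H\ge0$, it follows that $H$ vanishes outside $(0,1)$ and that all breakpoints lie in $[0,1]$.

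So only windows that meet $(0,1)$ matter, and for them Lemma 2 applies with $K=3$. Also (2.8) holds with $K=2$, because its left side is at most $|y_v|+|y_v^*|\le2w_v$.

Finally, integrating (2.1) and using $y(W)=y^*(W)$ gives
$$\sum_{\theta\in\varepsilon\mathbb Z}\Phi=2\int_{\mathbb R}H=\sum_v w_v\bigl(\lambda_v^2-(\lambda_v^*)^2\bigr). \tag{2.11}$$
Initially this is at most $w(W)$. Sum (2.9) over the windows for random order, and use (2.10) for sweeps. •

### 2.5 The sharpness of the bounds

**Theorem 3:** Each of the following holds for a network and an initial state that satisfy the hypotheses of Theorem 2.

(a) Let $\sigma\le1/16$ and $(1+16\sigma)^{n-1}\ge144/\sigma^2$. On a weighted path with $n$ nodes, random order needs $\Omega(m\sigma^{-2}\log(R/\sigma))$ operations to reach sorted distance σ with probability more than $1/2$.

(b) Let $\sigma\le1/16$. On a path with $\Theta(1/\sigma)$ nodes, every order needs $\Omega(m\sigma^{-2})$ operations to reach sorted distance σ.

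(c) On the complete bipartite graph $K_{d,d}$ with $d\ge3$ and unit slopes, a fixed cyclic order leaves the sorted distance above $1/20$ for $\lfloor d/20\rfloor$ sweeps.

**Proof:** All examples have infinite inner capacities and terminal capacities $w_u\lambda$ and $w_v(1-\lambda)$. All their breakpoints equal $1/2$, so sorted distance at most σ means that $|\lambda_v-1/2|\le\sigma$ for every $v$.

For (a) and (b), take a path $1,\dots,n$ with the odd nodes in $U$, and a number $\zeta\in[1,2]$. Give the arc between $i$ and $i+1$ the flow $f_i^*=\zeta^i$. Put $w_i=2(f^*_{i-1}+f_i^*)$, where $f_0^*=f_n^*=0$. This state has all λ-values equal to $1/2$.

In any state, the prefix sum $P_i=\sum_{l\le i}w_l(\lambda_l-1/2)$ equals $\pm(f_i-f_i^*)$. Conversely, any λ-values with $P_n=0$ and $|P_i|\le\zeta^i$ come from a state. Start from such values that are non-increasing along the path. Replacing two neighboring values by their weighted mean preserves monotonicity, does not increase any $P_i$, and keeps all $P_i\ge0$. So the flow bounds never interfere, and every operation takes a weighted mean.

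(a) Let $\zeta=1+16\sigma$. Start with $\lambda_i=1/2+2\sigma$ for $i<n$, and choose $\lambda_n$ so that $P_n=0$. For $i<n$ we have $P_i\le8\sigma\zeta^{i+1}/(\zeta-1)\le\zeta^i$, and hence $\lambda_n\in[0,1/2]$.

Let $x_i(k)\in[0,1]$ be the expectation of the non-negative quantity $1/2+2\sigma-\lambda_i$ after $k$ operations. Then $x(k+1)=x(k)+\mathcal Lx(k)/m$, where
$$(\mathcal Lx)_i=\sum_{l\text{ adjacent to }i}\frac{w_l}{w_i+w_l}(x_l-x_i).$$
This recursion preserves the componentwise order.

Put $F_i=\zeta^i+\zeta^{3-i}$ and $\rho=(\zeta-1)^2/\zeta\le256\sigma^2$. We have $F_1=F_2$, and $w_{i+1}=\zeta w_i$ for $2\le i\le n-2$. It follows that $(\mathcal LF)_1=0$ and that $(\mathcal LF)_i=\rho\zeta^i\le\rho F_i$ for $2\le i\le n-2$. By induction on $k$,
$$x_i(k)\le(1+\rho/m)^kF_i/F_{n-1}\qquad(i\le n-1),$$
the case $i=n-1$ being trivial.

Let $Z=\zeta^{n-1}\ge144/\sigma^2$. For $k\le m\ln Z/(2\rho)$, Markov's inequality gives
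$$\Pr[\lambda_1\le1/2+\sigma]\le6Z^{-1/2}/\sigma\le1/2 .$$
Since $R\le Z/(8\sigma)$, we have $\log(R/\sigma)=O(\log Z)$.

(b) Let $\zeta=1$ and $n=2\lfloor1/(8\sigma)\rfloor$. Start with $1/2+2\sigma$ on the first half of the path and $1/2-2\sigma$ on the second. Then $P_i\le1$ and $\sum_i P_i\ge\sigma n^2$. To reach distance σ, every $P_i$ must be halved. So the amounts δ of flow moved by the operations sum to at least $\sigma n^2/2$.

Each operation lowers $\sum_i w_i(\lambda_i-1/2)^2$ by at least $\delta^2/2$, and initially this quantity is at most $16\sigma^2n$. By the Cauchy–Schwarz inequality, at least $n^3/128$ operations are needed.

(c) Index the nodes $u_i$ and $v_l$ modulo $d$, and put $\varphi=\pi/d$ and $h=1/12$. Start with the flows
$$f(u_i,v_l)=\bigl(\tfrac12+h\cos2i\varphi-h\cos2l\varphi\bigr)/d\ \ge\ 1/(3d).$$
In step $k=1,2,\dots$, operate on all the arcs $(u_i,v_{i+k})$. Every $d$ steps form one sweep. As long as no flow reaches zero, induction shows that after step $k$
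$$\lambda_{u_i}=\tfrac12+h(\cos\varphi)^k\cos((2i+k)\varphi),\qquad \lambda_{v_l}=\tfrac12+h(\cos\varphi)^k\cos((2l-k)\varphi).$$

Step $k+1$ changes the flow on the arc at $u_i$ by $-h(\cos\varphi)^k\sin\varphi\,\sin((2i+k+1)\varphi)$. So successive changes on one arc form a geometric sequence with ratio $-(\cos\varphi)^d$. Their partial sums are at most $h\pi/d<1/(3d)$ in absolute value, and no flow ever reaches zero.

After $S\le d/20$ sweeps, using $\cos\varphi\ge e^{-\varphi^2}$,
$$|\lambda_{u_0}-1/2|=h(\cos\varphi)^{dS}\ge he^{-\pi^2S/d}>1/20 .$$
This proves (c). •

## 3. Generalization to General Networks and Other Balancing Rules

Lemmas 1 and 3–6 do not use bipartiteness, or even that the parts are arcs. They hold for any convex sets $B_j$ with constant coordinate sum and any operations with Property A.

### 3.1 General networks and sums of submodular functions

Let $\ell_{jv}$ be the width of $B_j$ in coordinate $v$. For an arc at $v$, this is its capacity. Put
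$$K_2=\max_v\frac{(\sum_j\ell_{jv}^2)^{1/2}}{w_v},\qquad K_1=\max_v\frac{\sum_j\ell_{jv}}{w_v}.$$

**Theorem 4:** Assume Property A, affine $q_v$ with slopes $w_v$, and finite widths. Let $Q=\sum_v w_v\lambda_v^2/w_{\min}$ in the initial state, and let $\sigma>0$. Statements (i)–(iii) of Theorem 2 hold permanently

- with probability at least $1-p$, after $O\bigl(m(1+K_2/\sigma)^2\log(2+Q/(p\sigma^2))\bigr)$ random operations;
- after $O\bigl(d(1+K_1/\sigma)^2\log(2+Q/\sigma^2)\bigr)$ arbitrary $d$-sweeps.

**Proof:** Use the balanced state as the comparison state. Property B holds with $K=\max(K_2,\varepsilon)$, and (2.8) holds with $K=\max(K_1,\varepsilon)$. Use the windows from the proof of Theorem 2. By (2.11) their initial potentials sum to at most $Qw_{\min}$. Apply (2.9), (2.10) and Lemma 6 as before. •

This covers networks with an arbitrary inner graph and finite inner capacities. It also covers a sum $F=\sum_j F_j$ of submodular functions with $F_j(\emptyset)=0$. Let $B_j$ be the base polytope of $F_j$, let $q_v(\lambda)=\lambda$, and let an operation minimize $\|y\|_2$ over $y^j$.

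Fujishige (1980) proved that a base $x$ has minimum norm exactly when every set $\{v:x_v\le\lambda\}$ is tight. Apply this to $B_j$ translated by the other parts. It shows that an operation balances its part, and that a state minimizing $\|y\|_2$ is balanced. So Property A holds. The set $W\setminus T^*(0)$ minimizes $F$, and
$$\ell_{jv}=F_j(\{v\})+F_j(W\setminus\{v\})-F_j(W).$$
Hence, if the minimum-norm base of $F$ has no coordinate within σ of zero, random block minimization finds an *exact* minimizer within the number of operations in Theorem 4.

### 3.2 Star balancing and relative error

In the selection model, each item $j$ divides a fixed mass $r_j>0$ among a set $X_j$ of nodes, and $q_v(\lambda)=w_v\lambda$. Thus $B_j$ is a simplex and $m$ is the number of items. An operation redistributes one item so that all its mass lies on nodes of $X_j$ with the smallest λ-value. This is the star balancing of Tarjan et al. (2006).

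Property A holds, with a minimizer of $\sum_v y_v^2/w_v$ as the balanced state. Assume that every node lies in some $X_j$. Then all breakpoints are positive. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest, and put $\Lambda=\lambda_{\max}/\lambda_{\min}$.

**Theorem 5:** Let $0<\sigma,p\le1/2$. From any initial state, after $O(m\sigma^{-2}\log(R\Lambda/(\sigma p)))$ random star operations, with probability at least $1-p$ and permanently,
$$w\bigl(T((1+\sigma)\lambda)\bigr)\le w(T^*(\lambda))\le w\bigl(T(\lambda/(1+\sigma))\bigr)\quad\text{for all }\lambda>0. \tag{3.1}$$

**Proof:** We first show that a window with $\varepsilon\le\theta/3$ has Property B with $K=3\theta$. Let $Y=\{v:\lambda_v^*\ge\theta+2\varepsilon\}$. In the balanced state, an item with $X_j\not\subseteq Y$ puts no mass on $Y$. For these items set $y'^j=y^{*j}$. For the others set
$$\hat y_v^j=y_v^{*j}\,\frac{\theta+2\varepsilon}{\lambda_v^*},\qquad y'^j=\hat y^j+\Bigl(1-\frac{\hat y^j(W)}{r_j}\Bigr)y^j .$$
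Relative to the balanced state, mass moves only within $Y$, and every node of $Y$ keeps a value of at least $\theta+2\varepsilon$. So condition (i) holds. Condition (ii) follows from
$$\sum_j|g_v^j|\le w_v(\theta+2\varepsilon)+y_v\le3\theta w_v+\operatorname{dist}(y_v,q_v(I)). \tag{3.2}$$

Put $\gamma=\sigma/20$. Use the windows with centers $\theta=(1+\gamma)^i$ in $[\lambda_{\min}/2,2\lambda_{\max}]$ and radii $\varepsilon=\gamma\theta$. There are $O(\gamma^{-1}\log(2\Lambda))$ of them. Each has $K/\varepsilon=3/\gamma$ and
$$\Phi_0\le2\varepsilon\sum_j r_j\le2\varepsilon\lambda_{\max}w(W).$$
By (2.9) all of them are settled within the stated time. Lemma 6(d) gives (3.1) for $\lambda\in[0.9\lambda_{\min},\lambda_{\max}]$, and the remaining λ follow by monotonicity. •

When the items are the edges of a simple graph, with unit masses and weights, the breakpoints are the local densities of Danisch, Chan & Sozio (2017). Random edge balancing therefore approximates their whole sorted sequence within a factor $1+\sigma$ in $O(m\sigma^{-2}\log(n/(\sigma p)))$ arithmetic operations.

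### 3.3 Individual λ-values can converge much more slowly

**Theorem 6:** For infinitely many $n$ there is an affine network whose inner graph is a tree, with $K_1\le9$, $\log R=O(\log^2n)$ and initial λ-values in $[0,1]$, together with a fixed 9-sweep, such that the following holds. In each of the first $\Omega(n^{0.58})$ repetitions of the sweep, the value of one fixed node is at least $0.9$ at some moment and at most $0.1$ at another.

By Theorem 4, the sorted distance in this network is at most σ after $O(\sigma^{-2}(\log^2n+\log(1/\sigma)))$ sweeps.

**Proof:** First consider an ideal process in which a parent can *copy* the value of a child without disturbing it. Fix a height $h$ and put $\alpha_k=(3/2)^{k-h}$. We define a tree $\mathcal T(k,x)$ with a *low* and a *high* configuration, in which the root has the values $x$ and $x+\alpha_k$ respectively. Two procedures, Raise and Lower, pass between them.

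In $\mathcal T(0,x)$ the root has two leaves, with values $x$ and $x+\alpha_0$. Raise and Lower copy the appropriate leaf.

For $k\ge1$ the root has children $u$ and $u'$, the roots of $\mathcal T(k-1,x)$ and $\mathcal T(k-1,x+\alpha_{k-1}/2)$. In the low configuration the subtree of $u$ is low and that of $u'$ is high. In the high configuration both are high. The procedures are:

- **Raise:** raise $u$; lower $u'$; copy $u,u',u,u'$; raise $u'$; copy $u'$.
- **Lower:** lower $u$; copy $u$.

Measured from $x$ in units of $\alpha_{k-1}/2$, the root takes the values $0,2,1,2,1,3,0$. Its changes along the edge to $u$ are $+2,+1,-3$. Those along the edge to $u'$ are $-1,-1,+2$. Both sum to zero.

Start $\mathcal T(h,0)$ in its low configuration, and let a sweep be Raise followed by Lower. There are $n=2^{h+2}-1$ nodes. Each non-leaf is raised once and lowered once per sweep, so every edge is used and every node takes part in at most 9 copies.

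Let $S=\lfloor(3/2)^h\rfloor$. During the first $S$ sweeps, the accumulated change of a parent's value along any one edge is at most 1 in absolute value. It is at most $\alpha_k$ for a parent of height $k\ge1$, and at most $S\alpha_0$ for a parent of height 0.

Now build the network. Put $\eta=1/(50nS^2)$. Give the leaves weight 1 and the nodes of height $k$ weight $\eta^{k+1}$. Make each edge an arc whose capacity is four times the weight of the parent, and start it half full. Choose the constant terms of the $q_v$ so that the initial values are the ideal ones. Replace every copy by an operation.

As long as no flow bound is reached, an operation moves both values to within η of the child's old value. There are at most $5nS$ operations in $S$ sweeps, so real and ideal values differ by at most $1/(10S)$. Each arc is used at most $3S$ times. Its flow, divided by the parent's weight, therefore moves by at most $1+6S/(10S)<2$. By induction no bound is ever reached.

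So the top root comes within $0.1$ of both 1 and 0 in every sweep. Finally, $K_1\le8+4\eta\le9$ and $R\le n\eta^{-h-1}$. •

## 4. Conclusions and Future Work

On affine one-way bipartite networks, normalized as in Theorem 2, the unmodified SPM algorithm in random order approximates all breakpoints to within σ in $O(\sigma^{-2}\log(R/\sigma))$ passes, and paths attain this bound. A cut that is minimum over a long parameter interval is found exactly after few passes, whatever happens in the rest of the chain. The sorted form of convergence used by Zhang, Ward and Feng has a logarithmic rate. Under sweeps in general networks, individual λ-values do not.

Three questions remain open.

1. We do not know whether individual λ-values converge in polylogarithmically many passes in *random* order.
2. Near a breakpoint we bound the loss of flow and the weight of the misplaced nodes, but not the capacity of the reported cut.
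3. The version of SPM that pushes flow along paths through nodes without terminal arcs is not covered.

## Appendix A

The following is an elementary inequality of Hardy type.

**Lemma A:** If $H$ is Lipschitz on $I=[\theta-\varepsilon,\theta+\varepsilon]$ and $\tau(\lambda)=\varepsilon-|\lambda-\theta|$, then
$$\int_I H\le\frac2\varepsilon\int_I\tau H+\int_I\tau\,\Bigl|\frac{dH}{d\lambda}\Bigr| .$$

**Proof:** Let $\phi=\tau-\tau^2/\varepsilon$ on the left half of $I$ and $\phi=-(\tau-\tau^2/\varepsilon)$ on the right half. This function is continuous and vanishes at both ends of $I$. It satisfies $|\phi|\le\tau$ and $d\phi/d\lambda=1-2\tau/\varepsilon$. Integration by parts gives
$$\int_I\Bigl(1-\frac{2\tau}\varepsilon\Bigr)H=-\int_I\phi\,\frac{dH}{d\lambda}\le\int_I\tau\,\Bigl|\frac{dH}{d\lambda}\Bigr| ,$$
which is the claim. •
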